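\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathrm E}
\newcommand{\law}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\nmax}{n^{\max}}

\begin{document}
\title{\bf Ramp Metering without an Incident Model:\\
Optimal Throughput and Delay under Short-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a ramp-metering controller must know about random perturbations of highway capacity. We use a discrete-time cell transmission model with known parameters, constant inflows, and a meter on every ramp. The capacities follow an observed, finite-valued, stationary process whose law is unknown and need not be Markovian. We construct one controller that works for all laws with summable strong mixing coefficients. For every inflow strictly inside the capacity region, it keeps the queues bounded on average, and its long-run mean number of vehicles equals the infimum over all causal controllers that know the law. The mixing condition cannot be weakened much: on a two-cell highway, every controller is unstable for some law with mixing rate $O(1/(s\log s))$, although a controller that knows this law is stable with capacity to spare. For irreducible aperiodic Markov capacities, the optimal mean number of vehicles is $O(1/\varepsilon)$ at slack $\varepsilon$, uniformly over the capacity region. The guarantees are asymptotic in time, and we do not claim computational efficiency.
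\end{abstract}

\section{Introduction}

We consider a highway whose capacities change at random, and we choose the admitted inflows and a ramp-metering controller to solve
\begin{align}
\max&\quad\mbox{total admitted inflow}\tag{P0}\label{P0}\\
s.t.&\quad\mbox{the time-averaged mean queues are bounded.}\nonumber
\end{align}
Jin, Kurzhanskiy and Amin \cite{jka} posed this problem for static controllers and for capacities driven by a known Markov chain. They obtained a lower bound on its value from a sufficient stability condition, and they left the statistical justification of the Markov model as a direction for future work. We allow all causal controllers and ask whether a statistical model is needed at all.

Earlier guarantees for highways assume either a known Markov chain \cite{ja,jka} or unknown parameters that are constant in time \cite{lisavla}. Max-weight and max-pressure control need no statistics \cite{neely,varaiya}, but their guarantees rely on unbounded buffers, so that a present action cannot block later service. Universal decision schemes treat losses that depend on the current action \cite{algoet} or on finitely many recent actions \cite{merhav}, whereas a queue carries past errors for an unbounded time. Reinforcement learning can approach the optimal mean queue when the dynamics is Markovian and a stabilizing policy is already known \cite{rlqn}. The following informal example shows why finite mainline storage makes the statistics relevant.

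\begin{exm}\label{exm1}
Two consecutive cells are closed. The downstream cell can store one unit of traffic, and its slow on-ramp fills a fraction $x$ of this space during the closure. With probability $p$ the upstream cell opens briefly and fills the rest. The downstream cell then opens briefly and empties. Per incident, the two entrances deliver roughly $p(1-x)$ and $x$ units. For equal demands the right choice is $x=p/(1+p)$, which gives $1/3$ to each entrance when $p=1/2$. A controller that could tell in advance whether the upstream cell will open would deliver $1/2$ from each. Thus both the best action and the throughput depend on what the past reveals about the future.
\end{exm}

Section~\ref{sec_model} specifies a discrete-time cell transmission model (CTM) \cite{daganzo}. Its parameters are known, its inflows are constant, and its capacities are set by an observed stationary process with finitely many modes. Section~\ref{sec_stab} constructs a controller that uses only the recorded modes and analyzes it. Section~\ref{sec_max} applies the result to \eqref{P0}, shows where it stops being possible, and treats the Markov case.

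For this model, our contributions are:
(a) a single controller that achieves the maximal throughput and, for inflows strictly inside the capacity region, the minimal long-run mean number of vehicles, under every law with summable mixing coefficients (Theorem~\ref{thm_main} and Corollary~\ref{cor});
(b) a proof that at mixing rate $O(1/(s\log s))$ no single controller can even guarantee stability (Theorem~\ref{thm_neg}); and
(c) an $O(1/\varepsilon)$ bound on the optimal mean number of vehicles for irreducible aperiodic Markov modes, with no regularity assumption on the boundary of the capacity region (Theorem~\ref{thm_markov}).

\section{Highway traffic under stationary capacities}\label{sec_model}

The highway has $K$ cells, each with an on-ramp buffer of unlimited size. Cell $k$ has free-flow speed $\alpha_k>0$, wave speed $\beta_k>0$ and jam density $\nmax_k$. The time step is short enough that $\alpha_k+\beta_k\le1$. A fraction $\rho_k\in(0,1]$ of the outflow of cell $k<K$ enters the next cell, and the rest exits. Ramp $k$ has capacity $\mathsf R_k>0$ and constant inflow $v_k\ge0$. The state $x=(q,n)$ lists the queues and densities. We write $|\cdot|$ for the $\ell_1$ norm, $\one$ for the vector of ones, and $\bar R=\max_k\mathsf R_k$. Vector inequalities are componentwise.

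A mode $i$ in a finite set $\I$ determines capacities $F_k(i)\ge0$. Given a command $u\in\prod_k[0,\mathsf R_k]$, the next state $x^+=\Psi_{i,u}(x)$ is defined by
\begin{align*}
&S_k=\min\{\alpha_kn_k,F_k(i)\},&&T_k=\beta_k(\nmax_k-n_k),\\
&r_k=\min\{u_k,q_k+v_k,T_k\},&&f_k=\min\{S_k,(T_{k+1}-r_{k+1})/\rho_k\}\quad(k<K),\\
&q_k^+=q_k+v_k-r_k,&&n_k^+=n_k+\rho_{k-1}f_{k-1}+r_k-f_k,
\end{align*}
with $f_K=S_K$ and $f_0=S_0=0$. This is the discrete-time counterpart of the models in \cite{ja,jka}. The two meter states of \cite{jka} correspond to $u_k=\mathsf R_k$ and $u_k=\min\{\mathsf R_k,(T_k-\rho_{k-1}S_{k-1})_+\}$.

The \emph{offered flow} is $o_k=\min\{u_k,q_k+v_k\}$. The highway is \emph{saturated} if its queues are so long that $o=u$. Let $\rho_k^K=\rho_k\cdots\rho_{K-1}$, with $\rho_K^K=1$, and let $\|x\|=\sum_k\rho_k^K(|q_k|+|n_k|)$. The next lemma combines the known monotonicity of the CTM \cite{gomes} with the argument of Crandall and Tartar \cite{ct}.

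\begin{lem}\label{lem_mono}
(a) $n^+$ is a nondecreasing function of $(n,o)$, and $\Psi_{i,u}$ is nondecreasing.

(b) $\|(\Psi_{i,u}(x)-\Psi_{i,u}(x'))_+\|\le\|(x-x')_+\|$.

(c) Suppose that $u\le T(\tilde n)$ and that the saturated highway moves from $\tilde n$ to $\tilde n^+$ under $(i,u)$. If $n\le\tilde n$, then $q^+=(q+v-u)_+$ and $n^+\le\tilde n^+$.
\end{lem}

\begin{pf}
The inflow of cell $k$ is $\min\{\rho_{k-1}S_{k-1}+o_k,T_k\}$, and for $k<K$ its outflow is $\min\{S_k,(T_{k+1}-o_{k+1})_+/\rho_k\}$. Hence $n_k^+$ is nondecreasing in $o$ and $n_{k\pm1}$, and its slope in $n_k$ is at least $1-\alpha_k-\beta_k\ge0$. Also $q_k^+=(q_k+v_k-\min\{u_k,T_k\})_+$. This gives (a) and (c).

Conservation gives $\|\Psi(x)\|=\|x\|+\sum_k\rho_k^Kv_k-S_K$, and $S_K$ is nondecreasing in $x$. With $y=\max\{x,x'\}$, the left side of (b) is therefore at most $\|\Psi(y)\|-\|\Psi(x')\|\le\|y\|-\|x'\|=\|(x-x')_+\|$.
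\end{pf}

The modes form a stationary process $\{I(t);t\in\mathbb Z\}$ with law $\law$, unaffected by the traffic. Its strong mixing coefficients are
\[
\mathsf a(s)=\sup|\law(A\cap B)-\law(A)\law(B)|,
\]
where $A$ is determined by the modes up to time $0$ and $B$ by the modes from time $s$ on. By \emph{short-range dependence} we mean $\sum_s\mathsf a(s)<\infty$. This holds for any function of a stationary irreducible aperiodic Markov chain on a finite set. It also holds on a countable set if return times have finite variance \cite{bolthausen}, which allows non-geometric incident durations.

A \emph{controller} chooses $U(t)$ as a measurable function of the initial state, the modes $I(0),\ldots,I(t)$, and an independent random seed. It generates states $X(t)=(Q(t),N(t))$ and has cost
\[
Z=\sup_{X(0)}\ \limsup_{t\to\infty}\frac1t\sum_{s<t}\E|X(s)|,
\]
the total time spent by vehicles per time step. The controller is \emph{stable} if $Z<\infty$. Since densities are bounded, this is the stability notion of \cite{jka} with a stationary initial mode. Let $Z^*(\law,v)$ be the infimum of $Z$ over all controllers, including those designed for the given $\law$.

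A \emph{schedule} $\sigma$ of length $L$ is a sequence of commands $\sigma_t(i_0,\ldots,i_t)$, $0\le t<L$, such that $\sigma_t\le T(\tilde n(t))$ for every word of modes. Here $\tilde n$ is the density of the saturated highway started from $\nmax$ under these commands. By Lemma~\ref{lem_mono}(c), a schedule applied from any state gives
\begin{align}
Q(t+1)=(Q(t)+v-U(t))_+.\label{eq_lindley}
\end{align}
Its \emph{rate} is $\lambda_\law(\sigma)=\frac1L\E\sum_{t<L}\sigma_t$. The \emph{capacity region} $\Lambda(\law)$ is the closure of the set of all rates. An inflow $v$ has \emph{slack} $\varepsilon>0$ if $v+\varepsilon\one\in\Lambda(\law)$. This is what we mean by lying strictly inside the region.

\begin{lem}\label{lem_region}
$\Lambda(\law)$ is compact and convex, and with each $\lambda$ it contains every $\lambda'$ such that $0\le\lambda'\le\lambda$. If some controller is stable for $v$, then $v\in\Lambda(\law)$.
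\end{lem}

\begin{pf}
By Lemma~\ref{lem_mono}(a), we obtain schedules by concatenating schedules, by appending zero commands, or by scaling down the commands of a ramp. Together with stationarity, this gives the first assertion.

Now fix the seed and initial state of a stable controller, and let $r(s)$, $s<t$, be its ramp flows. Use them as commands on two saturated highways with equal initial queues and with initial densities $N(0)$ and $\nmax$. The first admits all of $r(s)$. The flows $\sigma_s\le r(s)$ admitted by the second form a schedule. Lemma~\ref{lem_mono}(b) gives $\sum_k\rho_k^K\sum_s(r_k(s)-\sigma_{s,k})\le|\nmax|$. Also $\sum_sr(s)\ge tv-Q(t)$. Averaging over the modes and the seed, we obtain $\lambda\in\Lambda(\law)$ with $\lambda\ge v-(\E Q(t)+C\one)/t$, for a constant $C$. Let $t\to\infty$ along times at which $\E|Q(t)|$ is bounded.
\end{pf}

\section{Stability and delay analysis}\label{sec_stab}

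The controller works in epochs $[2^j,2^{j+1})$, $j\ge1$, and keeps the ramps closed before time $2$. In epoch $j$, let $H=H_j$ be the largest power of two not exceeding $\sqrt j$, and let $M=H^{1/3}$. Throughout this section, $L$ ranges over powers of two. For $L\le H$, let $\hat\law_L$ be the empirical law of the $2^j/L$ consecutive words of length $L$ recorded in $[0,2^j)$.

A \emph{plan} $\pi$ is any sequence of commands $\pi_t(i_0,\ldots,i_t)$, $0\le t<H$. For a word $\omega\in\I^H$, let $Y_0,\ldots,Y_H$ be the trajectory of the plan from $Y_0=(M\one,\nmax)$. Its \emph{score} is
\begin{align}
J_L(\pi,\omega)=\sum_{t<H}|Y_t|+L|Y_H|^2+H^{3/4}|Y_H|.\label{eq_score}
\end{align}

Algorithm~\ref{alg} uses an optimized plan when the queues are short and a fallback schedule otherwise. A similar division is used in \cite{rlqn}, where the fallback is given. Here it must be learned, and a wrong fallback is expensive. We take the shortest schedule that passes a test, so that its validity depends on finitely many word frequencies. The last two terms of \eqref{eq_score} charge a plan for the queues it leaves to the fallback.

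\begin{algorithm}[htb]
\caption{Metering in epoch $j$}\label{alg}
\begin{algorithmic}[1]
\State Find the smallest $L\le H$ for which some schedule $\sigma$ of length $L$ has $\lambda_{\hat\law_L}(\sigma)\ge v+(2/L)\one$. If there is none, close the ramps for the whole epoch.
\State Choose a plan $\pi$ that minimizes the mean of $J_L(\pi,\cdot)$ under $\hat\law_H$.
\For{each multiple $s$ of $H$ in the epoch}
\If{$Q(s)\le M\one$} apply $\pi$ on $[s,s+H)$
\Else\ apply $\sigma$ repeatedly on $[s,s+H)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The minimum in line 2 exists by continuity and compactness. The algorithm uses $v$ and the highway parameters. It uses neither $\law$, nor its mixing rate, nor the slack.

\begin{thm}\label{thm_main}
Let $\law$ be stationary and let $v$ have positive slack.
\begin{enumerate}
\item If $\sum_s\mathsf a(s)<\infty$, then Algorithm~\ref{alg} has cost $Z=Z^*(\law,v)<\infty$.
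\item If $\mathsf a(s)\to0$, or more generally if every positive power of the time shift is ergodic, then Algorithm~\ref{alg} gives $Q(t)/t\to0$ almost surely.
\end{enumerate}
\end{thm}

\begin{pf}
Constants $C$ may depend on the highway, $v$, $\law$ and the initial state.

\emph{Step 1: the fallback.}
By repeating a schedule and appending zeros, we obtain a power of two $L^*$ and a schedule $\sigma^*$ of length $L^*$ with rate at least $v+(3/L^*)\one$. Put $\delta=1/(2L^*)$. For multiples $s\le t$ of $L$, let $\#_\omega(s,t)$ count the consecutive blocks of length $L$ in $[s,t)$ that carry the word $\omega$, and set
\[
D_L(s,t)=L\sum_{\omega\in\I^L}\Big|\#_\omega(s,t)-\law(\omega)\frac{t-s}L\Big|.
\]
If a schedule of length $L$ is repeated on $[s,t)$, then the total command of each ramp differs from its mean by at most $\bar RD_L(s,t)$.

Call epoch $j$ \emph{good} if $H_j\ge L^*$ and $\bar RD_L(0,2^j)\le2^j/L$ for all $L\le L^*$. In a good epoch $\sigma^*$ passes the test in line 1. The selected schedule therefore satisfies
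\begin{align}
L\le L^*,\qquad\lambda_\law(\sigma)\ge v+(1/L)\one.\label{eq_valid}
\end{align}
With $t_L=L\lfloor t/L\rfloor$, define
\[
W_t=2L^*|v|+1+\max_{L\le L^*}\ \max_{s\in\{0,L,\ldots,t_L\}}\big(\bar RD_L(s,t_L)-\delta(t_L-s)\big).
\]
To \emph{run} $\sigma$ from time $s$ means to close the ramps until the first multiple of $L$ that is at least $s$, and then to repeat $\sigma$. We claim that, while any schedule satisfying \eqref{eq_valid} is run from time $s$,
\begin{align}
Q_k(t)\le\Big(Q_k(s)-\frac{t-s}{2L}\Big)_++W_t.\label{eq_drain}
\end{align}
Indeed, for $s\le s'\le t$, complete blocks cover all but at most $2L$ steps of $[s',t)$. Hence $\sum_{s'\le l<t}(v_k-U_k(l))\le W_t-(t-s')/(2L)$, and \eqref{eq_drain} follows by iterating \eqref{eq_lindley}. We call the first term in \eqref{eq_drain} the \emph{transient}. Its sum over $k$ and $t\ge s$ is at most
\begin{align}
L|Q(s)|^2+|Q(s)|.\label{eq_transient}
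\end{align}

\emph{Step 2: a pathwise bound.}
During a plan block all queues are at most $CH$. Thus, in a good epoch $j$ and for $2^j\le t\le2^{j+1}$,
\begin{align}
Q_k(t)\le\big(Q_k(2^j)-\delta(t-2^j)\big)_++CH_j+W_t.\label{eq_epoch}
\end{align}
Choose $h$ with $\delta(2^h-1)\ge|v|+1$, and let $G_j$ be the event that epochs $j-h,\ldots,j$ are good. For large $j$ we always have $Q_k(2^{j-h})\le(|v|+1)2^{j-h}$. Iterating \eqref{eq_epoch} gives, on $G_j$,
\begin{align}
Q_k(2^j)\le CH_j+\sum_{l=j-h+1}^jW_{2^l}.\label{eq_start}
\end{align}
Under the hypothesis of part 2, $D_L(0,t_L)=o(t)$ almost surely for every $L$. So all late epochs are good. Since $D_L(s,t)\le D_L(0,s)+D_L(0,t)$, we also have $W_t=o(t)$. Now \eqref{eq_epoch} and \eqref{eq_start} prove part 2.

\emph{Step 3: consequences of mixing.}
From now on assume $\sum_s\mathsf a(s)<\infty$. The count of a word in $m$ consecutive blocks has variance at most $m(1+2\sum_s\mathsf a(s))$. Hence, with $C$ independent of $L$,
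\begin{align}
\E D_L(s,t)\le CL|\I|^L\sqrt{t-s}.\label{eq_meanD}
\end{align}

We also need a tail estimate of the type studied by Berbee \cite{berbee}. Fix $L$, a word, and $\gamma\in(0,1)$. Consider the centered indicators of the word in $m$ consecutive blocks, with $m$ large. Group them into pieces of size $b=\lfloor\gamma m/8\rfloor$. Call a full piece deviant if its sum exceeds $\gamma b/2$ in absolute value. This has probability $O(1/m)$ by Chebyshev's inequality. If at most two pieces are deviant, then every sum over a subinterval has absolute value at most $4b+\gamma m/2\le\gamma m$. Otherwise two nonadjacent pieces are deviant, which has probability $O(m^{-2}+\mathsf a(b))$ because the number of pieces is bounded.

A union bound over words now gives the following. For fixed $L$ and $\gamma>0$, the probability that a window of $m$ blocks contains a subinterval with $D_L>\gamma m$ is at most $\psi(m)$, where $\psi$ is nonincreasing and summable. Since $m\psi(m)\to0$,
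\begin{align}
\law(G_j^c)=o(2^{-j}).\label{eq_bad}
\end{align}

If the maximum in $W_t$ exceeds $w>0$, it is attained on $m\ge w/(2\bar RL^*)$ blocks ending at $t_L$, with $D_L>\delta m/\bar R$. Round $m$ up to a power of two. The probability of this event is then at most $C\sum_{l:\,2^l\ge w/C}\psi(2^l)$ for a suitable $\psi$. This bound does not depend on $t$, and it is integrable in $w$ because $\sum_l2^l\psi(2^l)<\infty$. Thus the variables $W_t$ are uniformly integrable, and so are $\bar W_t=KW_t+|\nmax|$. We use two consequences:
\begin{itemize}
\item[(U1)] $\sup_t\E\min\{\bar W_t,m\}^2=o(m)$ as $m\to\infty$.
\item[(U2)] If $A$ is a random subset of $m$ given times and $\E|A|\le\theta m$, then $\E\sum_{t\in A}\bar W_t\le\varphi(\theta)m$, where $\varphi(\theta)\to0$ as $\theta\to0$.
\end{itemize}

\emph{Step 4: a good plan exists.}
Running $\sigma^*$ forever shows that $Z^*=Z^*(\law,v)$ is finite. We prove that
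\begin{align}
\min_\pi\E J_{L^*}(\pi,\cdot)\le(Z^*+o(1))H\qquad\mbox{as }H\to\infty.\label{eq_plan}
\end{align}
The difficulty is that a nearly optimal controller need not have bounded second moments, while the score has a quadratic term. We therefore stop it at a suitable level.

Fix $\eta\in(0,1/4)$; constants $C$ below do not depend on $\eta$. Choose $w$ with $\law(W_t>w)\le\eta$ for all $t$. Let $X^\circ$ be the trajectory from $(w\one,\nmax)$ of a controller with cost at most $Z^*+\eta$. For large $H$,
\[
\sum_{t<H}\E|X^\circ(t)|\le(Z^*+2\eta)H.
\]
Hence there is a time $t_1\in[(1-2\eta)H,(1-\eta)H]$ with $\E|X^\circ(t_1)|\le C/\eta$. There is also a level $b=2^l\sqrt H$, with $1\le l\le\lceil1/\eta\rceil$, such that
\[
\sum_{t<H}\E\big[|X^\circ(t)|;\ b/2<|X^\circ(t)|\le b\big]\le C\eta H.
\]
Let $\tau$ be the smaller of $t_1$ and the first time at which $|X^\circ|>b$. The quantity $|X^\circ|$ starts below $b/2$ and grows by at most $|v|$ per step. So a path that exceeds $b$ contributes at least $b^2/C$ to the last sum. Consequently $b^2\Pr(|X^\circ(\tau)|>b)\le C\eta H$. For large $H$ this gives
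\begin{align}
\Pr(\tau<t_1)\le C\eta,\qquad
\E|X^\circ(\tau)|^2\le C\eta H+b\,\E|X^\circ(t_1)|\le C\eta H.\label{eq_stop}
\end{align}

Consider the following plan. Run $\sigma^*$ until $t_0=\lceil M/\delta\rceil$. If some queue then exceeds $w$, keep running it; by \eqref{eq_drain}, this has probability at most $\eta$. Otherwise, generate $X^\circ$ from the modes $I(t_0),I(t_0+1),\ldots$, copy its commands for $\tau$ steps, and then run $\sigma^*$ again. By stationarity the estimates for $X^\circ$ still hold. By monotonicity, $Y_{t_0+t}\le X^\circ(t)$ for $t\le\tau$ in this case.

The copying phase costs at most $(Z^*+2\eta)H$ in expectation. By \eqref{eq_transient} and \eqref{eq_stop}, the transients cost at most $CH^{2/3}+C\eta H$. The expected number of fallback steps is at most $C\eta H$, so by (U2) the rest of their cost is at most $\varphi(C\eta)H$. The last fallback phase lasts at least $\eta H-t_0$ steps and starts with queues of order at most $\sqrt H$ for fixed $\eta$. Its transient has therefore vanished by time $H$, and $|Y_H|\le\min\{\bar W_H,CH\}$. By (U1), the two terminal terms of the score have mean $o(H)$. Fixing a favorable seed and letting $\eta\to0$ proves \eqref{eq_plan}.

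\emph{Step 5: the closed loop.}
For $t$ in a good epoch $j$, let $\mathcal J(t)$ be the sum of the scores of the selected plan over all blocks of the epoch that start by time $t$, whether or not the plan is used on them. Let $\mathcal J$ be the sum over the whole epoch. All scores with $L\le L^*$ are at most $CH^2$. So, simultaneously for all plans, empirical and true mean scores differ by at most $CH^2D_H(0,2^j)/2^j$. Likewise, the total score over $m$ blocks of the epoch differs from $m$ times the true mean by at most $CHD_H(2^j,2^j+mH)$. Since $H\le\sqrt j$, \eqref{eq_meanD} and \eqref{eq_plan} give
\begin{align}
\E[\mathcal J(t);G_j]\le Z^*\,(t-2^j)+o(2^j),\label{eq_scores}
\end{align}
uniformly over $t$ in the epoch.

Let $A_j$ be the set of fallback times in the epoch. In a plan block, the true state is at most the trajectory $Y$ of that block. By \eqref{eq_transient}, the terminal terms of its score pay for the transient of any fallback phase that follows. Therefore, on $G_j$,
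\begin{align}
\sum_{s=2^j}^t|X(s)|\le\mathcal J(t)+L^*|Q(2^j)|^2+|Q(2^j)|+\sum_{s\in A_j}\bar W_s.\label{eq_total}
\end{align}
By \eqref{eq_start}, (U1) and the bound $|Q(2^j)|\le C2^j$, we have $\E[|Q(2^j)|^2;G_j]=o(2^j)$.

It remains to bound $|A_j|$. At the start $s$ of a fallback block, either $W_s$ or the transient of some ramp exceeds $M/2$. The first event has probability $o(1)$. In a fallback phase that starts with queue vector $q$, the second event requires $|q|>M/2$, and it then occurs for at most $1+2L^*|q|/H\le C|q|/M$ blocks. The values $|q|$ left by plan blocks sum to at most $H^{-3/4}\mathcal J$. Since $H/M=H^{2/3}$,
\[
\E[|A_j|;G_j]\le o(2^j)+CH^{2/3}\,\E\big[|Q(2^j)|+H^{-3/4}\mathcal J;G_j\big]=o(2^j).
\]
By (U2), the last sum in \eqref{eq_total} has mean $o(2^j)$ on $G_j$. Outside $G_j$ the epoch costs at most $C4^j$, which contributes $o(2^j)$ by \eqref{eq_bad}. Summing over epochs and using \eqref{eq_scores}, we obtain $\sum_{s<t}\E|X(s)|\le Z^*t+o(t)$ from every initial state. The inequality $Z\ge Z^*$ holds by definition.
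\end{pf}

\section{Throughput maximization}\label{sec_max}

Given a demand vector $d$, problem \eqref{P0} asks for the supremum of $|v|$ over inflows $0\le v\le d$ that admit a stable controller.

\begin{cor}\label{cor}
Suppose that $\sum_s\mathsf a(s)<\infty$ and that $\Lambda(\law)$ contains a strictly positive vector. The value of \eqref{P0} is $\max\{|v|:v\in\Lambda(\law),\ v\le d\}$, and it is unchanged if only Algorithm~\ref{alg} may be used. It is also the almost sure limit, as $j\to\infty$, of
\[
\max_\sigma\big|\min\{d,\lambda_{\hat\law_H}(\sigma)\}\big|,
\]
where $\sigma$ ranges over schedules of length $H=H_j$.
\end{cor}

\begin{pf}
Lemma~\ref{lem_region} gives the upper bound. If $v\in\Lambda(\law)$ and $0<\eta<1$, then $(1-\eta)v$ has positive slack by convexity, so Theorem~\ref{thm_main} applies. Replacing $\hat\law_H$ by $\law$ changes the last maximum by at most $K\bar RD_H(0,2^j)/2^j$, whose means are summable by \eqref{eq_meanD}. Finally, repeating a schedule and appending zeros approximates its rate at all large lengths.
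\end{pf}

\subsection{Impossibility under long-range dependence}

Under slower mixing, Algorithm~\ref{alg} still serves the whole inflow, by part 2 of Theorem~\ref{thm_main}. However, no controller can guarantee bounded average queues, even if we consider only laws for which a stable controller exists. As in impossibility results for ergodic prediction \cite{ryabko}, the proof uses rare patterns that the controller has not seen before.

\begin{thm}\label{thm_neg}
There are a two-cell highway with six modes, an inflow $v$, and a constant $C$ with the following property. For every controller there is a stationary law $\law$, with $\mathsf a(s)\le C/(s\log s)$ for $s\ge2$, such that $v$ has positive slack and $Z^*(\law,v)<\infty$, but the given controller is unstable.
\end{thm}

\begin{pf}
\emph{The highway.}
Take $\rho_1=1$, $\alpha_k=\beta_k=1/2$, $\nmax_k=1$, $\mathsf R_k=R=10^{-3}$ and $v_k=0.45R$. Identify modes with capacity vectors. There are three \emph{open} modes: the normal mode $(\frac14,\frac14)$, and the modes $(\frac15,\frac14)$ and $(\frac14,\frac15)$, which represent the bits $0$ and $1$. The other three modes form two phrases of 1000 steps, modeled on Example~\ref{exm1}:
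\[
A=(0,0)^{980}\,(0,\tfrac14)^{20},\qquad
B=(0,0)^{960}\,(\tfrac14,0)^{20}\,(0,\tfrac14)^{20}.
\]

\emph{The laws.}
A \emph{codebook} is a length-preserving map $g$ on binary words. A \emph{burst} of size $\ell$ consists of a header $y$ of $\ell$ bits, then a payload, then one normal step. The payload spells $g(y)$, using $AB$ for $0$ and $BA$ for $1$. The burst lasts at most $2^{11}\ell$ steps.

Independently at each integer time, start a candidate burst of size $2^m$ with probability $p_m=2^{-13}4^{-m}/m$, $m\ge1$, and no candidate otherwise. Give each candidate an independent uniform header. Retain a candidate if it overlaps no other candidate of at least its size. Retained bursts are disjoint, and we fill the remaining times with the normal mode. This defines a stationary law $\law_g$. A given candidate is discarded with probability at most $\sum_m2^{m+12}p_m\le1/2$.

The probability that some candidate covers $[0,s]$ is at most
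\begin{align}
\sum_{m:\,2^{m+11}\ge s}2^{m+11}p_m=O\big(1/(s\log s)\big).\label{eq_cover}
\end{align}
Suppose that no candidate covers $[0,s]$, $[s,2s]$ or $[2s,3s]$. Then the modes up to time $0$ agree with those built only from the candidates that start by time $s$. The modes from time $3s$ on agree with those built only from the remaining candidates. These two families are independent, so $\mathsf a(3s)=O(1/(s\log s))$, uniformly in $g$.

\emph{A controller that knows $g$.}
Close the ramps until the first normal mode, at time $\tau$. By \eqref{eq_cover}, $\Pr(\tau>s)=o(1/s)$. After $\tau$, each payload is known from its header. Command $(R,R)$ in open modes. In the first 950 steps of a phrase, command $R$ on ramp 2 if the phrase is $A$, and on ramp 1 if it is $B$. All other commands are zero.

On a saturated highway that has zero densities at $\tau$, the bounds $n_1\le0.01$ and $n_2\le0.02$ hold at all open steps and phrase boundaries. Indeed, an open step preserves them. Within a phrase we have $n_1+n_2\le0.98$, so all commands are admitted and cell 2 never blocks cell 1. A cell with capacity $1/4$ then discharges at least a quarter of its content per step, and $(3/4)^{20}<0.01$.

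By Lemma~\ref{lem_mono}(b,c), each true queue exceeds the solution of \eqref{eq_lindley} by at most $2$. In any $s$ consecutive steps after $\tau$, the commands of each ramp total at least $0.475Rs-2$. Hence, for any inflow with both components below $0.475R$, there is $c>0$ such that, for large $t$, we have $Q(t)\le4\cdot\one$ unless $\tau>ct$. The latter event contributes $o(1)$ to $\E|Q(t)|$. Thus $Z^*(\law_g,v)<\infty$, and $v$ has positive slack by Lemma~\ref{lem_region}.

\emph{A controller that does not know $g$.}
Fix a controller and an initial state, and draw all values of $g$ independently and uniformly. The workload $\Phi=2(q_1+n_1)+q_2+n_2$ changes by $1.35R-f_1-f_2$ per step.

Let $x$ be the density of cell 2 after the first 960 steps of a phrase. Over phrase $A$, the total of $f_1+f_2$ is at most $x+0.04$. Over phrase $B$ it is at most $(1-x)+1.04$. Suppose that a payload bit is fair and independent of the past. In its first phrase, $x$ does not depend on the bit, so the expected total is at most $1.04$. In its second phrase the expected total is at most $(1.04+2.04)/2=1.54$. The expected increase of $\Phi$ over the two phrases is therefore at least $2.7-2.58=0.12$.

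Call a burst of size $\ell$ \emph{costly} if it is retained and $\Phi$ increases by at least $0.06\ell$ over its payload. Then $\Phi\ge0.03\ell$ during the last $20\ell$ steps of the payload, so the burst contributes at least $0.3\ell^2$ to $\sum_s|X(s)|$.

For large $t$, consider a candidate that starts in $[0,t/2)$ and has size $2\log_2t\le\ell\le2^{-12}t$. Another candidate starting in $[-t,t]$ has the same header with probability at most $(2t+1)2^{-\ell}\le1/4$. So with probability at least $1/4$, the candidate is retained and its header is new. On this event, condition on all candidates, the controller's seed, and all other values of $g$. The payload bits are then fair and independent of the earlier modes observed. The increase of $\Phi$ has mean at least $0.12\ell$ and never exceeds $2.7\ell$, so the burst is costly with conditional probability at least $1/45$.

Let $V_t$ be the sum of $\ell^2$ over the costly bursts with these starting times and sizes. Let $w_t=\sum_m4^mp_m$, summed over the same sizes. Then $w_t\to\infty$, and
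\[
\E V_t\ge tw_t/360,\qquad \E[V_t\mid g]\le tw_t\quad\mbox{for every }g.
\]
By the reverse Fatou lemma, some $g$ has $\limsup_t\E[V_t\mid g]/(tw_t)>0$. Since $\sum_{s\le t}|X(s)|\ge0.3V_t$, the controller is unstable under $\law_g$.
\end{pf}

Together, Theorems~\ref{thm_main} and~\ref{thm_neg} give a threshold. Consider the laws with $\mathsf a(s)=O(s^{-1}(\log s)^{-\gamma})$ for which $v$ has positive slack and a stable controller exists. On every highway and for every $v$, one controller is stable for all these laws if $\gamma>1$. This statement fails for $\gamma\le1$.

\subsection{Optimal queues for Markovian perturbations}

We now bound the cost that Algorithm~\ref{alg} attains when the modes are Markovian, as in \cite{jka}. Related bounds are known when the service options depend only on an exogenous chain \cite{huangneely}, and for particular systems with switching overhead \cite{hsieh}. On a highway, the options also depend on a controlled continuous state. A schedule with rate near the boundary may be very long and may have large fluctuations, while every interruption of it can waste capacity; Cheung \cite{cheung} studies this conflict for finite decision processes. We resolve it with a discrete version of Knudsen's random billiard, whose reflection law preserves the uniform distribution \cite{comets}.

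\begin{thm}\label{thm_markov}
Let the modes form a stationary irreducible aperiodic Markov chain. There is a constant $C$, depending only on the highway and the chain, such that $Z^*(\law,v)\le C/\varepsilon$ for every $v$ with slack $\varepsilon$. Algorithm~\ref{alg} satisfies the same bound.
\end{thm}

\begin{pf}
Here constants depend only on the highway and the chain. Let $b$ be a positive integer, to be chosen below. Take a schedule with rate $\lambda\ge v+(\varepsilon/2)\one$. By repeating it, we may assume that its length $L$ is at least $b$.

\emph{The script.}
Define a Markov chain on the words $\omega$ of lengths $1,\ldots,L$ that have positive probability. It appends a mode according to the transition matrix, except that at length $L$ it restarts with a single stationary mode. The law $\mu(\omega)=\law(\omega)/L$ is invariant. Each word determines its last mode $i(\omega)$, the schedule's current command $u(\omega)$, and the current saturated density $\tilde n(\omega)$. We have $u(\omega)\le T(\tilde n(\omega))$ and $\E_\mu u=\lambda$.

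Let $\Gamma=\sum_k\mathsf R_k$ and let $e_k$ be the unit vectors. Given $\omega$, draw a step $\xi\in\{0,\pm e_1,\ldots,\pm e_K\}$, independently of the next word $\omega^+$, with
\[
\Pr(\xi=\pm e_k\mid\omega)=\big(\pm(u_k(\omega)-\lambda_k)\big)_+/\Gamma.
\]
Thus $\Gamma\E[\xi\mid\omega]=u(\omega)-\lambda$. For $\omega\sim\mu$, let $p_\xi$ be the probability of the step $\xi$, and let $\mu_\xi$ be the law of $\omega^+$ given that step. Then $p_\xi=p_{-\xi}$ and $\sum_\xi p_\xi\mu_\xi=\mu$. Steps of probability zero are omitted.

\emph{The billiard.}
Add a position $z\in\mathcal B=\{1,\ldots,b\}^K$. If $z+\xi\in\mathcal B$, move to $(\omega^+,z+\xi)$. Otherwise \emph{bounce}: keep $z$ and draw the next word from $\mu_{-\xi}$. The product of $\mu$ and the uniform law on $\mathcal B$ is invariant. Indeed, $b^K$ times the mass arriving at $(\omega',z)$ is
\[
\sum_{\xi:\,z-\xi\in\mathcal B}p_\xi\mu_\xi(\omega')+\sum_{\xi:\,z+\xi\notin\mathcal B}p_\xi\mu_{-\xi}(\omega')
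=\sum_\xi p_\xi\mu_\xi(\omega')=\mu(\omega').
\]
Start $(\omega_t,z_t)$ from this law, independently of the past. A \emph{break}, meaning a bounce or a restart, then has probability at most $1/b+1/L\le2/b$ at each step.

The controller uses $U(t)=u(\omega_t)$. If there is no break and $i(\omega_t)=I(t)$, it appends the true mode $I(t+1)$ to the word. All other draws use its seed. This leaves the transition law of the billiard unchanged. Call step $t$ \emph{faulty} if it is a break or if $i(\omega_t)\ne I(t)$, and let $\kappa_t$ count the faulty steps before $t$. Two independent copies of the mode chain meet in bounded expected time. So the start and each break cause a bounded expected number of faulty steps, and $\E\kappa_{b^2}\le Cb$.

Let $\Delta_t=\sum_{s<t}(U(s)-\lambda)$. It is the sum of $\Gamma(z_t-z_0)$, a vector of norm $\Gamma$ for each bounce, and a martingale with bounded increments. By Doob's inequality,
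\[
\E\max_{t\le b^2}(|\Delta_t|+\kappa_t)\le C_0b.
\]
End the \emph{round} when $|\Delta_t|+\kappa_t$ first exceeds $2C_0b$, or at $t=b^2$. From any initial mode, the round lasts $b^2$ steps with probability at least $1/2$.

\emph{The queues.}
Let $\tilde q(t)$ solve \eqref{eq_lindley} from $Q(0)$, and put $\tilde x(t)=(\tilde q(t),\tilde n(\omega_t))$. By Lemma~\ref{lem_mono}(b,c), $\|(X(t)-\tilde x(t))_+\|$ does not increase at a step that is not faulty. It is at most $|\nmax|$ initially, and it increases by at most $|\nmax|$ at a faulty step. Also $\tilde q_k(t)\le(Q_k(0)-\varepsilon t/2)_++2\max_{s\le t}|\Delta_s|$. Hence, up to and including the end of the round,
\[
Q_k(t)\le(Q_k(0)-\varepsilon t/2)_++C_1b.
\]

Choose $b=\lceil8C_1/\varepsilon\rceil$ and start a fresh round whenever one ends. Let $y_m$ be the value of $Q_k/(C_1b)$ at the start of round $m\ge0$. Then $y_{m+1}\le y_m+1$ always, and $y_{m+1}\le(y_m-4)_++1$ with conditional probability at least $1/2$. So the conditional mean of $y_{m+1}^2-y_m^2$ is at most $10-2y_m$. Let $\nu$ be the number of rounds that start before time $t$. Summing over these rounds gives
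\[
2\E\sum_{m<\nu}y_m\le y_0^2+10\E\nu,\qquad \frac{b^2}2\,\E\nu\le t+b^2.
\]
Round $m$ contributes at most $C_1b^3(y_m+1)$ to $\sum_sQ_k(s)$. The limiting time average of $\E Q_k$ is therefore at most $12C_1b$. Since $\varepsilon\le\bar R$, we obtain $Z^*\le12KC_1b+|\nmax|\le C/\varepsilon$. The last assertion follows from Theorem~\ref{thm_main}.
\end{pf}

\begin{exm}
The order $1/\varepsilon$ cannot be improved in general. Take one cell with $\alpha_1=\beta_1=1/4$, $\nmax_1=24$, $\mathsf R_1=6$, and independent capacities $F(t)$ uniform on $\{1,3\}$. Under the command $u=T_1$, a saturated highway started from $\nmax_1$ keeps $n_1\ge12$ and discharges its full capacity. So $v=2-\varepsilon$ has slack $\varepsilon$. Under any controller, $|X(t+1)|\ge(|X(t)|+v-F(t))_+$. Thus $|X|$ dominates a reflected random walk with steps $\pm1-\varepsilon$, whose stationary mean is of order $1/\varepsilon$ as $\varepsilon\to0$.
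\end{exm}

\section{Concluding remarks}

In the discrete-time CTM with observed, short-range dependent capacity modes, knowing their law improves neither the maximal throughput nor, for inflows with slack, the minimal long-run time spent. At mixing rate $1/(s\log s)$, this knowledge can decide whether the average queues are bounded.

The results assume known highway parameters and perturbations that do not depend on the traffic. Algorithm~\ref{alg} optimizes over all words of a slowly growing length, and we give no rate for its convergence. It remains open to obtain the same guarantees with an efficient controller, or when a capacity is observed only while it limits the flow.

\end{document}
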